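# The Optimal Average-Case Rate of First-Order Methods for LASSO, SCAD and MCP Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Step sizes and momentum sequences for sparse regression are usually chosen to minimize a worst-case upper bound. Such a bound does not say how fast a method can be on typical data. We answer this question for least squares with Gaussian covariates and noise. The number of covariates and the size $s$ of the fitted model are proportional to the sample size $n$, and $s/n$ stays away from one.

For the LASSO with penalty level at least of order $n^{-1/2}$, the smallest squared error that an adaptive, randomized method can reach with $N$ gradient evaluations is $[\binom sN/\binom nN]^{1+o(1)}$, whenever $N\to\infty$ and $N/s$ stays below a constant less than one. In particular, the optimal linear rate is $s/n$. For SCAD and MCP we give an explicit rate $\rho\ge s/n$. Over $o(n)$ evaluations, no method approaches a stationary point that satisfies a stability condition at a better linear rate. A method with an explicit step size and no line search attains $\rho$ locally, under a restricted curvature condition. It attains $\rho$ from a cold start when the population covariance dominates the concavity of the penalty and the penalty level is large enough. The upper bounds use the population covariance, and only gradient evaluations are counted.

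## 1 Introduction

Penalized least squares is the standard route to a sparse linear model. Given a design $X\in\mathbb R^{n\times q}$ and a response $y$, one computes a minimizer, or a stationary point, of

$$F(x)=f(x)+P(x),\qquad f(x)=\frac1{2n}\|y-Xx\|^2,\qquad P(x)=\sum_{j=1}^q p_\lambda(x_j).\tag{1}$$

Here $p_\lambda$ is the LASSO [1], SCAD [2] or MCP [3] penalty. In large problems the main cost is the evaluation of $\nabla f$, which requires a pass through the data.

Ghadimi and Lan [4] extended Nesterov's accelerated gradient (AG) method to nonconvex objectives. Yang, Asgharian and Bhatnagar [5] applied it to SCAD and MCP, and selected its hyperparameters by minimizing the complexity upper bound of the convex case. They obtained an $O(1/N)$ bound. In simulations with Gaussian designs they also observed that the halting time varies little between samples. This leaves open which halting time is the best possible on such data, and which method achieves it.

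Linear convergence is known under restricted curvature conditions [6, 7, 8] and after the active set has been identified [9]. Worst-case optimal methods are known for strongly convex composite problems [10]. These rates are expressed through condition numbers, and they are not claimed to be optimal for random data.

Sharp average-case results are available for quadratic objectives. Pedregosa and Scieur [11] found optimal polynomial iterations, and Paquette et al. [12] proved that halting times concentrate. The error of conjugate gradients on a Wishart system is known precisely [13, 14]. Braverman et al. [15] used the self-similarity of Wishart matrices to obtain lower bounds for adaptive methods. These analyses rely on linearity or rotation invariance. Problem (1) has neither property, and its active set is selected by the matrix that the method is exploring.

Approximate message passing (AMP) [16] converges to the LASSO solution when $n\to\infty$ before $N\to\infty$ [17]. Its local stability is governed by the de Almeida–Thouless parameter [18, 19], which Sakata and Xu [20] computed for SCAD. Celentano, Montanari and Wu [21] proved lower bounds for first-order methods with a fixed number of iterations. Their bounds concern the estimation of the true coefficients, rather than the computation of a solution of (1).

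This article determines the optimal rate for (1) under the Gaussian model of Section 2, for solutions whose size is proportional to $n$.

- No first-order method converges to a *regular* stationary point faster than an explicit rate $\rho$ (Theorem 1). The bound holds for all regular stationary points at once.
- An explicit method that uses the population covariance attains $\rho$ near a *strong* stationary point (Theorem 2). Both terms are defined in Section 3.2.
- For the LASSO the two bounds match from a cold start, and they continue to match for $N$ proportional to $n$ (Theorem 3).
- The optimal halting time follows, with its leading constant (Corollary 1).

The number $\rho$ is a finite-sample form of the de Almeida–Thouless parameter, and $\binom sN/\binom nN$ is the conjugate gradient law for an $s$-dimensional Wishart system. What is new is that these quantities are the optimum over all first-order methods for (1).

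Section 2 gives the model. Section 3 presents the algorithm and its hyperparameter, Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Motivation and Setup

We consider the linear model $y=X\beta_{\rm true}+\varepsilon$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Throughout, for a fixed constant $K\ge1$,

$$q\le Kn,\qquad K^{-1}I\preceq\Sigma\preceq KI,\qquad K^{-1}\le\sigma\le K,\qquad\|\beta_{\rm true}\|\le K.\tag{2}$$

The penalty level $\lambda>0$ is deterministic and may depend on $n$.

As in [5], write $P=\lambda\|\cdot\|_1+h$, where $h$ is concave with an $L_h$-Lipschitz gradient. For the LASSO $L_h=0$, for SCAD $L_h=1/(a-1)$ with $a>2$, and for MCP $L_h=1/\gamma$ with $\gamma>1$. Thus $L_h<1$. We put $\partial P=\lambda\,\partial\|\cdot\|_1+\nabla h$ and $\partial F=\nabla f+\partial P$. A point $\hat\beta$ is *stationary* if $0\in\partial F(\hat\beta)$.

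An *oracle call* at $x$ returns the residual $y-Xx$ and the gradient $\nabla f(x)$. A *first-order method* calls the oracle at points $x_0,x_1,\dots$. The point $x_N$ is any measurable function of the first $N$ answers and of an independent random seed. There is no restriction on memory or arithmetic, and the iterates need not lie in the span of the gradients. The class includes proximal gradient, AG with any hyperparameters or restarts, AMP and proximal quasi-Newton methods. In the lower bounds, the method may even know $\Sigma$, $\sigma$ and $\beta_{\rm true}$.

We write $\Pi_U$ and $\Pi_U^\perp$ for the orthogonal projections onto a subspace $U$ and its complement. The positive constants $c,C$ depend only on $K$ and on a fixed margin $\zeta\in(0,1)$, and may change from line to line.

## 3 The Algorithm

Subsection 3.1 describes the method. Subsection 3.2 selects its step size and defines the optimal rate.

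### 3.1 A Subspace-Accelerated Proximal Method

The answers received so far determine part of the loss exactly. The method keeps this part and replaces the rest by a proximal term.

> **Algorithm 1.**
>
> **Input:** $\Sigma$, a starting point $x_0$, and all earlier oracle calls, which include calls at $0$ and at $x_0$.
>
> 0. Set $\omega=\omega(x_0)$ as in (4), $R=\operatorname{dist}(0,\partial F(x_0))^{1/2}$ and $k=0$. Stop if $\omega$ is undefined or $R=0$.
> 1. Let $\mathcal U_k$ be the span of all points queried so far, and $\mathcal V_k$ the span of their residuals. Set
> $$m_k(x)=\frac1{2n}\|\Pi_{\mathcal V_k}(y-Xx)\|^2+\frac1{2\omega}\min_{u\in\mathcal U_k}(x-u)^\top\Sigma(x-u).\tag{3}$$
> 2. Let $x_{k+1}$ minimize $m_k+P$ over the ball $\|x-x_k\|\le R$. Call the oracle at $x_{k+1}$.
> 3. Increase $k$ by one and return to step 1.

The matrix $\Pi_{\mathcal V_k}X$ is known from the past answers, so each iteration costs one call. The Hessian of $m_k$ is $\Sigma/\omega$ plus a low-rank term. It is a variant of the block BFGS approximation [22], used as in proximal quasi-Newton methods [23].

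### 3.2 The Hyperparameter and the Rate

For a point $x$, let $\mathcal A=\{j:x_j\ne0\}$ and $s=|\mathcal A|$. Let $\mathcal C\subseteq\mathcal A$ contain the coordinates at which the penalty is strictly concave. These satisfy $0<|x_j|<\gamma\lambda$ for MCP and $\lambda<|x_j|<a\lambda$ for SCAD. For the LASSO, $\mathcal C$ is empty.

Let $\Sigma_{\mathcal A}$ be the principal submatrix of $\Sigma$ on $\mathcal A$, and $I_{\mathcal C}$ the coordinate projection onto $\mathcal C$. Denote the eigenvalues of $L_h\Sigma_{\mathcal A}^{-1/2}I_{\mathcal C}\Sigma_{\mathcal A}^{-1/2}$ by $\mu_1,\dots,\mu_s$, and put

$$\psi(t)=\frac1n\sum_{i=1}^s\frac t{1-t\mu_i},\qquad 0\le t<1/\max_i\mu_i .$$

The step size $\omega(x)$ is the smallest solution of the first equation below, if there is one. The rate $\rho(x)$ is given by the second:

$$\omega=1+\psi(\omega),\qquad\rho=\psi'(\omega)=\frac1n\sum_{i=1}^s\frac1{(1-\omega\mu_i)^2}.\tag{4}$$

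We call $x$ **$\zeta$-regular** if $\omega$ exists and

$$s\ge\zeta n,\qquad\omega\max_i\mu_i\le1-\zeta,\qquad\rho\le1-\zeta.$$

Since $\psi$ is convex and $\psi(0)=0$, a regular point has $1\le\omega\le1/\zeta$ and $s/n\le\rho$.

We call a $\zeta$-regular point **$\zeta$-strong** if $\omega L_h\le(1-\zeta)\lambda_{\min}(\Sigma)$ and

$$\frac1n\|Xd\|^2-L_h\|d_{\mathcal C\cup M}\|^2\ge\zeta\|d\|^2\tag{5}$$

for every set $M$ with $|M|\le\zeta n$ and every $d$ supported on $\mathcal A\cup M$. This is the second-order sufficient condition, required to survive the addition of a few variables.

For the LASSO, whatever the covariance,

$$\omega=\frac1{1-s/n},\qquad\rho=\frac sn.$$

For SCAD and MCP with $\Sigma=I$, put $\bar s=s/n$ and $\bar c=|\mathcal C|/n$. If $\bar s+2\sqrt{L_h\bar c}+L_h<1$, then

$$\frac1\omega=\frac{1-\bar s+L_h+\sqrt{(1-\bar s-L_h)^2-4L_h\bar c}}2,\qquad\rho=\bar s-\bar c+\frac{\bar c}{(1-\omega L_h)^2}.$$

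For fixed $\bar c>0$, the rate tends to one at the boundary of this region.

As an example, take $\bar s=0.1$. The LASSO has $\omega\approx1.11$ and $\rho=0.1$. MCP with $\gamma=3$ and $\bar c=0.05$ has $\omega\approx1.15$ and $\rho\approx0.18$. Neither quantity involves the global smoothness constant of $f$, which grows with $q/n$ and limits the step size in [4, 5]. In AMP, the number $1-1/\omega$ plays the role of the momentum, or Onsager, coefficient.

## 4 Theoretical Analysis

All results assume the model of Section 2. The first is a lower bound for all three penalties.

**Theorem 1.** *Fix a first-order method, and let $n$ be large enough in terms of $K$ and $\zeta$. With probability at least $1-e^{-n}$, every $\zeta$-regular stationary point $\hat\beta$ and every $1\le N\le\zeta n/10$ satisfy*

$$\|x_N-\hat\beta\|^2\ \ge\ \rho(\hat\beta)^N\exp\Big\{-C\Big(\sqrt N+N\sqrt{N/n}\Big)\Big\}.$$

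*Proof.* See Appendix A.2. ∎

When $N\to\infty$ and $N=o(n)$, the bound is $\rho^{(1+o(1))N}$. A method cannot evade it by choosing which regular stationary point to approach. The next theorem shows that the bound is attained.

**Theorem 2.** *Let $N=o(n)$ and $\epsilon_n\to0$. Let $x_0$ be produced by a first-order method with $o(n)$ calls. With probability tending to one, the following holds. If $\hat\beta$ is a $\zeta$-strong stationary point with*

$$\|x_0-\hat\beta\|+\operatorname{dist}(0,\partial F(x_0))\le\epsilon_n,\tag{6}$$

*then the iterates of Algorithm 1 satisfy, for all $0\le k\le N$,*

$$\|x_k-\hat\beta\|^2+\operatorname{dist}(0,\partial F(x_k))^2\ \le\ \big(\rho(\hat\beta)+o(1)\big)^k\,e^{C\sqrt k}.$$

*The term $o(1)$ is deterministic and does not depend on $k$.*

*Proof.* See Appendix A.3. ∎

The sequence $\epsilon_n$ may tend to zero arbitrarily slowly. The optimal rate therefore does not have to wait for the active set to be identified.

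For the LASSO, no starting point is needed and $N$ may be proportional to $n$. The solution is almost surely unique and has at most $n$ nonzero entries [24].

**Theorem 3.** *Let $\hat\beta$ be the LASSO solution for some $\lambda\ge1/(K\sqrt n)$, and let $s$ be its number of nonzero entries. Let $\mathcal E(x)$ denote either $F(x)-F(\hat\beta)$ or $\|x-\hat\beta\|^2$.*

*(a) Fix a first-order method, and let $n$ be large enough in terms of $K$ and $\zeta$. With probability at least $1-e^{-n}$, for every $1\le N\le s-\zeta n$,*

$$\mathcal E(x_N)\ \ge\ e^{-C\sqrt N}\binom sN\Big/\binom nN.$$

*(b) Let $N\to\infty$. There is a first-order method, using only $n,q,\lambda,\Sigma$ and $N$, with the following property. With probability tending to one, if $N+\zeta n\le s\le(1-\zeta)n$, then*

$$\mathcal E(x_N)\ \le\ \Big[\binom sN\Big/\binom nN\Big]^{1-o(1)}.$$

*Proof.* See Appendix A.4. ∎

To leading order, the best method therefore multiplies the error by $(s-k)/(n-k)$ at its $k$th call.

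We finally turn to the halting time $N_\epsilon=\min\{N:\|x_N-\hat\beta\|\le\epsilon\}$, counted from a cold start.

**Corollary 1.** *Let $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$. Let $\hat\beta$ be a global minimizer of $F$, with $s$ nonzero entries. Assume one of the following:*

*(i) the penalty is the LASSO;*

*(ii) the penalty is SCAD or MCP, $\lambda_{\min}(\Sigma)\ge L_h+1/K$, and $\lambda\ge C_0/\sqrt n$ for a sufficiently large constant $C_0=C_0(K)$.*

*Fix any first-order method. With probability tending to one, if $\zeta n\le s\le(1-\zeta)n$, then*

$$N_\epsilon\ \ge\ (2-o(1))\,\frac{\log(1/\epsilon)}{\log(1/\rho(\hat\beta))}.$$

*In the same sense, a short run of proximal gradient followed by Algorithm 1 satisfies the reverse inequality with $2+o(1)$ in place of $2-o(1)$.*

*Proof.* See Appendix A.5. ∎

The condition on $s$ can be read from the solution. If $q$ is of order $n$ and $\lambda=O(n^{-1/2})$, then $s\ge\zeta n$ holds with probability tending to one for some $\zeta>0$ (Appendix A.5). The inequality $s\le n/2$ holds with probability tending to one in case (ii). For the size of the LASSO solution in general, see [25].

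## 5 Discussion

Under the assumptions above, the optimal speed of optimization is determined by the fitted model. For the LASSO it depends only on the model size, and finding the active set costs nothing to leading order. SCAD and MCP have a worse optimal rate than a LASSO fit of the same size whenever $\mathcal C$ is nonempty, and (4) quantifies the loss.

The results have several limits. They count oracle calls and not the work of minimizing (3). The upper bounds require $\Sigma$, and we do not show that a two-term momentum recursion attains them. Outside case (ii) of Corollary 1, the nonconvex upper bound is local. Coordinate descent reads individual columns, so it lies outside the oracle model. The constants are not optimized, and no finite-sample speedup is claimed. Logistic loss, non-Gaussian designs and unknown covariance remain open.

## Appendix A. Proofs

### A.1 Preliminaries

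**Gaussian estimates.** Call an event *overwhelming* if, for any prescribed $A$, its constants can be chosen so that it fails with probability at most $e^{-An}$ for large $n$. Such events can be intersected over $e^{O(n)}$ cases. We use the following standard facts [26, 27].

- **(G1)** For an $n\times O(n)$ matrix with independent $N(0,1/n)$ entries, the event that its norm is at most $C$ is overwhelming.
- **(G2)** Suppose the covariance of a Gaussian vector has $m$ eigenvalues at least $c/n$. The vector lies in a given ball of radius $r$ with probability at most $(Cr\sqrt{n/m})^m$.
- **(G3)** Suppose that, given the past, $\delta_k$ is a $C$-Lipschitz function of an $N(0,I/n)$ vector and has mean at most $m$. Then the event $\sum_{k\le N}\delta_k\le Nm+C'\sqrt N$ is overwhelming. This follows by multiplying the conditional sub-Gaussian moment bounds.
- **(G4)** With probability tending to one, $\|Xd\|^2/n\ge c\|d\|^2$ for all $d$ with at most $(1-\zeta/2)n$ nonzero entries. For each $\delta>0$ there is $c_0>0$ such that, with probability tending to one, $\|Xd\|^2/n\ge(1-\delta)\,d^\top\Sigma d$ for all $d$ with at most $c_0n$ nonzero entries.

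Applying (G2) to the noise and taking a union bound over supports gives one more fact.

- **(G5)** With probability tending to one, $\|y-Xx\|\ge c\sqrt n$ for all $x$ with at most $(1-\zeta)n$ nonzero entries.

**Whitening.** Define

$$G=n^{-1/2}\big[X\Sigma^{-1/2},\ \varepsilon/\sigma\big],\quad W=G^\top G,\quad Tx=(\Sigma^{1/2}x,0),\quad e_0=-(\Sigma^{1/2}\beta_{\rm true},\sigma),$$

and $e(x)=Tx+e_0$. The entries of $G$ are independent $N(0,1/n)$ variables, and we call such a matrix *Gaussian*. We have $Xx-y=\sqrt n\,Ge(x)$ and $\nabla f(x)=T^\top We(x)$. A call at $x$ thus reveals at most $Ge(x)$ and $We(x)$.

Let $u_1,u_2,\dots$ be the Gram–Schmidt orthonormalization of the queried vectors $e(x)$. In the lower bounds, a query that adds no new direction is replaced by one that does. Let $v_1,v_2,\dots$ be the orthonormalization of $Gu_1,Gu_2,\dots$. Let $U_k$ and $V_k$ be the spans of the first $k$ vectors of each sequence. Let $\mathcal F_k$ be generated by the seed and by $Gu_i,Wu_i$ for $i\le k$, so that $u_k$ is $\mathcal F_{k-1}$-measurable. Put

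$$a_k=G^\top v_k,\qquad G_k=\Pi_{V_k}^\perp G,\qquad W_k=G_k^\top G_k.$$

Then $G_k$ vanishes on $U_k$, and $W=\sum_{i\le k}a_ia_i^\top+W_k$. The next lemma is the usual conditioning argument; compare [15, 18].

**Lemma 1.** *We have $a_k=b_ku_k+z_k$. Given $\mathcal F_{k-1}$, the variables $b_k>0$ and $z_k$ are independent, with $nb_k^2\sim\chi^2_{n-k+1}$ and $z_k\sim N(0,\Pi_{U_k}^\perp/n)$. Given $\mathcal F_k$, the map $G_k:U_k^\perp\to V_k^\perp$ is Gaussian.*

*Proof.* By induction, $G_{k-1}$ is conditionally Gaussian. The new information consists of $G_{k-1}u_k=b_kv_k$ and $G_{k-1}^\top v_k=a_k$. The restriction of $G_{k-1}$ to $U_k^\perp$ is independent of $G_{k-1}u_k$. It splits into two independent parts: its row $z_k$ in the direction $v_k$, and $G_k$. ∎

**Patterns.** The graph $\Gamma\subset\mathbb R^2$ of $\partial p_\lambda$ is a polygonal line with at most seven pieces and six corners. One piece is vertical, and the others have slope $0$ or $-L_h$. Since $L_h<1$, the map $(t,g)\mapsto t+g/2$ is a bi-Lipschitz bijection from $\Gamma$ to $\mathbb R$, with absolute constants.

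A *pattern* assigns a piece to each coordinate. The pattern of $x$ uses the vertical piece outside $\mathcal A$, a sloped piece on $\mathcal C$, and a horizontal piece on $\mathcal A\setminus\mathcal C$. There are at most $7^q$ patterns, and regularity depends only on the pattern.

For a regular pattern, let $E=T\mathbb R^{\mathcal A}$. Let $D$ be the symmetric operator that vanishes on $E^\perp$ and satisfies $\langle Td,DTd\rangle=L_h\|d_{\mathcal C}\|^2$ for $d\in\mathbb R^{\mathcal A}$. Its eigenvalues on $E$ are the $\mu_i$. Let $J$ equal $(I-\omega D)^{-1}$ on $E$ and zero on $E^\perp$. By (4),

$$0\preceq J\preceq CI,\qquad(I-\omega D)J=\Pi_E,\qquad\frac{\operatorname{tr}J}n=1-\frac1\omega,\qquad\frac{\operatorname{tr}J^2}n=\rho.\tag{7}$$

On a fixed pattern the stationarity equations on $\mathcal A$ are linear. Hence there is a deterministic $\ell\in E$ such that every stationary point with this pattern satisfies, for $\hat e=e(\hat\beta)$,

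$$\langle v,(W-D)\hat e\rangle=\langle v,\ell\rangle\quad(v\in E),\qquad\langle v,\hat e\rangle=\langle v,e_0\rangle\quad(v\in E^\perp).\tag{8}$$

### A.2 Proof of Theorem 1

Fix $N$ and a regular pattern. It suffices to prove the bound for this pattern on an overwhelming event.

We construct vectors $w_k\perp U_k$ such that $|\langle w_k,\hat e\rangle|=\sigma$ whenever (8) holds. Since $e(x_N)\in U_{N+1}$, this gives

$$\sigma\le\|w_{N+1}\|\,\|T(x_N-\hat\beta)\|.\tag{9}$$

The vectors have the form

$$w_k=\phi_k+(W_k-\omega^{-1}I)\theta_k,$$

where $\phi_k,\theta_k\in U_k^\perp$ are $\mathcal F_k$-measurable. We start with $\theta_0=0$ and let $\phi_0$ be the last coordinate vector.

**The update.** Consider step $k$. Write $\phi,\theta$ for $\phi_{k-1},\theta_{k-1}$, and drop the index from $u_k,a_k,b_k,z_k$. Let $\mathcal K$ be the span of $\ell$, $e_0$, $U_k$, $DU_k$ and $a_1,\dots,a_{k-1}$. Let $\Pi$ and $\Pi'$ project onto $E\cap\mathcal K^\perp$ and $E^\perp\cap\mathcal K^\perp$. These projections are $\mathcal F_{k-1}$-measurable, and $\Pi$ has rank at least $\zeta n/2$. Define

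$$\alpha=\langle u,\phi\rangle,\qquad\xi=\langle u,\theta\rangle,\qquad\tau=\frac{\xi/\omega-\alpha}b,\qquad\Delta^*=-\omega\tau Jz-\frac{\omega\alpha}\rho J^2z,$$

$$\Delta=\Pi\Delta^*+\big(\tau-\langle a,\theta+\Pi\Delta^*\rangle\big)\frac{\Pi z}{\|\Pi z\|^2}.$$

The second term of $\Delta$ ensures that $\langle a,\theta+\Delta\rangle=\tau$. Set

$$w_k=w_{k-1}+(W-D)\Delta-\tau\Pi'z.$$

By (8), $\langle w_k,\hat e\rangle=\langle w_{k-1},\hat e\rangle$. Using $W\Delta=W_{k-1}\Delta$, $W_{k-1}=W_k+aa^\top$ and $W_ku=0$, we find that $w_k$ has the required form with

$$\theta_k=\theta-\xi u+\Delta,\qquad\phi_k=\phi-\alpha u+\tau(z-\Pi'z)+(\omega^{-1}I-D)\Delta.$$

Both vectors are orthogonal to $U_k$, by the choice of $\mathcal K$.

**The growth of the norm.** Let $Q$ project onto the span of $\phi,\theta,u$ and the ranges of $\Pi_E-\Pi$ and $\Pi_E^\perp-\Pi'$. Its rank is $O(k)$. Put

$$\delta_k=|b-1|+\Big|\|J^{1/2}z\|-\sqrt{1-1/\omega}\Big|+\big|\|Jz\|-\sqrt\rho\big|+\|Qz\|+\|QJz\|+\|QJ^2z\|.$$

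By Lemma 1 and (7), its conditional mean is at most $C\sqrt{k/n}$. By (G1)–(G3), the following event is overwhelming: $\|G\|\le C$; at every step $b\ge c$ and $\|\Pi z\|\ge c$; and

$$\sum_{k\le N+1}\delta_k\le C\big(\sqrt N+N\sqrt{N/n}\big).$$

We work on this event, and write $\approx$ for equality up to $C\delta_k(\|\phi\|+\|\theta\|)$. We have

$$\omega\tau\approx\xi-\omega\alpha,\qquad\Pi\Delta^*\approx\Delta^*,\qquad\langle a,\theta+\Pi\Delta^*\rangle\approx\xi-(\omega-1)\tau-\omega\alpha\approx\tau.$$

Thus $\Delta\approx\Delta^*$. Also $z-\Pi'z\approx\Pi_Ez$, and (7) gives $(\omega^{-1}I-D)\Delta^*=-\tau\Pi_Ez-\alpha\rho^{-1}Jz$. Therefore

$$\phi_k\approx(\phi-\alpha u)-\frac\alpha\rho(I-Q)Jz,\qquad\theta_k\approx(\theta-\xi u)-\xi(I-Q)Jz+O(|\alpha|).$$

In each expression the first two terms are orthogonal, and $\|(I-Q)Jz\|\le\sqrt\rho+\delta_k$. As $\rho<1$, we obtain, up to the same error,

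$$\|\phi_k\|\le\rho^{-1/2}\|\phi\|,\qquad\|\theta_k\|\le\|\theta\|+C_1\|\phi\|.$$

Choose $c_1>0$ with $1+c_1C_1\le(1-\zeta)^{-1/2}$, and let $\Lambda_k=\max(\|\phi_k\|,c_1\|\theta_k\|)$. Then $\Lambda_0=1$ and

$$\Lambda_k\le\rho^{-1/2}(1+C\delta_k)\Lambda_{k-1}.$$

Since $\|w_k\|\le C\Lambda_k$, inequality (9) proves the theorem. ∎

### A.3 Proof of Theorem 2

Two lemmas are needed. The first says that few coordinates of a solution are near a corner of $\Gamma$. Write $\hat g=-\nabla f(\hat\beta)\in\partial P(\hat\beta)$.

**Lemma 2.** *For every sequence $\delta_n\to0$ there is $m=o(n)$ with the following property. With probability tending to one, every $\zeta$-strong stationary point has fewer than $m$ coordinates for which $(\hat\beta_j,\hat g_j)$ is within $\delta_n/\sqrt n$ of a corner.*

*Proof.* We may assume $\delta_n\ge1/n$. Take $m=\lceil n/\sqrt{\log(1/\delta_n)}\rceil$. Fix a set $M$ of size $m$, a corner $(t_j,g_j)$ for each $j\in M$, and a piece for each $j\notin M$. There are at most $13^q$ choices.

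Let $S$ contain the indices outside $M$ whose piece is not vertical. Let $\beta'$ equal $t$ on $M$, vanish outside $M\cup S$, and solve the linear stationarity equations on $S$. Discard the choice if that system is singular. The vector $r'=(y-X\beta')/\sqrt n$ is a function of $X_{M^c}$ and $y-X_Mt$.

Suppose a strong stationary point matches this choice. By (5), the matrix of the system is at least $\zeta I$, so $\|\beta'-\hat\beta\|\le C\delta_n$ on the event (G1). With (G5), this gives

$$\|r'\|\ge c,\qquad\|X_M^\top r'/\sqrt n-g\|\le C\delta_n.$$

Given $X_{M^c}$ and $y-X_Mt$, the rows of $X_M$ are independent Gaussian vectors. Their common covariance is a Schur complement of $\Sigma$ minus a term of rank at most one, so it has at least $m-1$ eigenvalues of size at least $1/K$. By (G2), the last display has probability at most $(C\delta_n\sqrt{n/m})^{m-1}$. This is $o(13^{-q})$. ∎

The second lemma identifies $1/\omega$ as an upper bound for the effective curvature of the unexplored part of the data.

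**Lemma 3.** *Fix a regular pattern and $\delta>0$. Let $E'\subseteq E$ have codimension $o(n)$ in $E$, and let $\theta\perp E'$. Let $G'$ be a Gaussian matrix on $E'+\mathbb R\theta$ with $n-o(n)$ rows. For large $n$, with probability at least $1-e^{-c(\delta)n}$,*

$$\inf_{v\in E'}\big\{\|G'(\theta+v)\|^2-\langle v,Dv\rangle\big\}\le(\omega^{-1}+\delta)\|\theta\|^2.$$

*Proof.* Put $\omega_0=1$ and $\omega_{i+1}=1+\psi(\omega_i)$. Since $0\le\psi'\le1-\zeta$ on $[0,\omega]$, this sequence increases geometrically to $\omega$. It suffices to prove the claim with $\omega_i$ in place of $\omega$, by induction on $i$.

Assume $\|\theta\|=1$. For $i=0$, take $v=0$. For the inductive step, let $D'$ be the compression of $D$ to $E'$, and put

$$z=\frac{\Pi_{E'}G'^\top G'\theta}{\|G'\theta\|},\qquad v'=-\omega_{i+1}^{-1}(\omega_i^{-1}I-D')^{-1}z.$$

Let $G''$ be the restriction of $G'$ to $E'$ with its row in the direction $G'\theta$ removed. Given $G'\theta$, it is Gaussian and independent of $z\sim N(0,\Pi_{E'}/n)$. Take $v=v'+v''$, where $v''\in E'$ is orthogonal to $z$, $v'$ and $Dv'$. The objective equals

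$$\big(\|G'\theta\|+\langle z,v'\rangle\big)^2-\langle v',Dv'\rangle+\big\{\|G''(v'+v'')\|^2-\langle v'',Dv''\rangle\big\}.$$

The following estimates hold up to an arbitrarily small constant error, with exponentially small failure probability. By induction, the infimum of the braces is at most $\|v'\|^2/\omega_i$. By concentration and eigenvalue interlacing, $\|G'\theta\|=1$ and $\langle z,(\omega_i^{-1}I-D')^{-1}z\rangle=\psi(\omega_i)$. The infimum is thus at most

$$\Big(1-\frac{\psi(\omega_i)}{\omega_{i+1}}\Big)^2+\frac{\psi(\omega_i)}{\omega_{i+1}^2}=\frac1{\omega_{i+1}}.\qquad∎$$

We now prove the theorem. All $o(\cdot)$ terms below are deterministic and uniform in $k\le N$.

**Step 1: nearby patterns.** Call a pair $(x,g)$ with $g\in\partial P(x)$ *close* if $\|x-\hat\beta\|+\|g-\hat g\|\le\epsilon_n^{1/4}$. Only $o(n)$ coordinates of a close pair are farther than $\epsilon_n^{1/8}/\sqrt n$ from $(\hat\beta_j,\hat g_j)$. By Lemma 2, all but $o(n)$ coordinates lie in the interior of the same piece as $(\hat\beta_j,\hat g_j)$.

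Choose $g_0\in\partial P(x_0)$ with $\|\nabla f(x_0)+g_0\|=R^2$. By (6), the pair $(x_0,g_0)$ is close. The sets $\mathcal A_0,\mathcal C_0$ of $x_0$ therefore differ from those of $\hat\beta$ in $o(n)$ elements.

For every pattern, $\mu_i\le L_h/\lambda_{\min}(\Sigma)$. By interlacing, the functions $\psi$ of the two patterns, and their derivatives, differ by $o(1)$ on $[0,(1+\zeta/2)\omega(\hat\beta)]$. Since $1+\psi(t)-t$ crosses zero with slope at most $-\zeta$, the point $x_0$ is $\zeta/2$-regular and $\rho(x_0)=\rho(\hat\beta)+o(1)$.

From now on, $\omega,\rho,E,D,J$ refer to $x_0$. They are known before Algorithm 1 starts, so Lemma 1 applies with these objects held fixed. The random estimates below are made on the event that $x_0$ is $\zeta/2$-regular, and they do not involve $\hat\beta$.

**Step 2: the model inherits the curvature.** Let $B_k$ be the Hessian of $m_k$. Let $U=T\mathcal U_k+\mathbb Re_0$ and $V=\mathcal V_k$ be the current spaces of Lemma 1. Then $\|B_k\|\le C$ and

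$$\langle d,B_kd\rangle\ge\|\Pi_VGTd\|^2+\omega^{-1}\|\Pi_U^\perp Td\|^2.$$

We claim that, for $|M|\le\zeta n/2$ and $d$ supported on $\mathcal A_0\cup M$,

$$\langle d,B_kd\rangle-L_h\|d_{\mathcal C_0\cup M}\|^2\ge\tfrac\zeta2\|d\|^2.\tag{10}$$

Let $(M,d)$ minimize the left side subject to $\|d\|=1$. This pair is determined by the past answers. Let $E'$ consist of the vectors $Td'$ with $d'\in\mathbb R^{\mathcal A_0}$ such that:

- $Td'$ is orthogonal to $U$, to $Td$ and to all the $a_i$ revealed so far;
- $d'$ is orthogonal to $d$ and to $d_{\mathcal C_0\cup M}$.

Apply Lemma 3 with $G'=\Pi_V^\perp G$, $\theta=\Pi_U^\perp Td$ and $\delta=\zeta/(4K)$. It yields such a $d'$ with

$$\frac1n\|X(d+d')\|^2-L_h\|(d+d')_{\mathcal C_0\cup M}\|^2\le\langle d,B_kd\rangle-L_h\|d_{\mathcal C_0\cup M}\|^2+\frac\zeta2.$$

By (5) and Step 1, the left side is at least $\zeta\|d+d'\|^2\ge\zeta$. A union bound over $k$ proves (10).

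Two close pairs share the pieces of $(x_0,g_0)$ outside a set of $o(n)$ coordinates. On every coordinate, $(g_j-g_j')(x_j-x_j')\ge-L_h(x_j-x_j')^2$. Hence (10) gives

$$\tfrac\zeta2\|x-x'\|^2\le\big\langle\nabla m_k(x)+g-\nabla m_k(x')-g',\ x-x'\big\rangle.\tag{11}$$

By (5), the same inequality holds with $f$ in place of $m_k$. In particular, if $R=0$ then $x_0=\hat\beta$, so we assume $R>0$.

**Step 3: the ball constraint is inactive.** Note that $\nabla m_k=\nabla f$ on $\mathcal U_k$. Suppose inductively that $(x_k,g_k)$ is close and that $\eta_k=\nabla f(x_k)+g_k$ satisfies

$$\|\eta_k\|\le C_2R^2.\tag{12}$$

The constant $C_2$ is fixed in Step 5. By (11) for $f$,

$$\|x_k-\hat\beta\|+\|g_k-\hat g\|\le C\|\eta_k\|.\tag{13}$$

Put $d=x_{k+1}-x_k$. The optimality condition provides $\nu\ge0$ such that

$$g_{k+1}:=-\nabla m_k(x_{k+1})-\nu d\ \in\ \partial P(x_{k+1}).$$

Since $m_k+P+L_h\|\cdot\|^2/2$ is convex, $\nu\|d\|\le\|\eta_k\|+L_hR$. The new pair is thus within $O(R)$ of $(\hat\beta,\hat g)$, so it is close. Now (11) gives $(\nu+\zeta/2)\|d\|\le\|\eta_k\|$. Hence $\|d\|<R$ for large $n$, and $\nu=0$.

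**Step 4: one iteration.** Write $\Pi_{T\mathcal U_k}^\perp Tx_{k+1}=t\,u'$, where $t=t_{k+1}\ge0$ and $u'=u'_{k+1}$ is a unit vector. If $t=0$, then $\eta_{k+1}=0$ and the iterates stay at $\hat\beta$. Otherwise, the call at $x_{k+1}$ triggers one step of Lemma 1, with $a=bu+z$, and

$$m_{k+1}(x)-m_k(x)=\tfrac12\langle a,Tx\rangle^2-\tfrac1{2\omega}\langle u',Tx\rangle^2.\tag{14}$$

Define $\dot x\in\mathbb R^{\mathcal A_0}$ and $\dot g\in\mathbb R^q$ by

$$T\dot x=-Jz,\qquad\dot g=-\omega^{-1}T^\top(z-Jz).$$

Both are conditionally centered Gaussian vectors with covariance at most $CI/n$. By Lemma 1, (7) and Gaussian concentration, the following hold at all iterations, with probability tending to one:

- $b=1+o(1)$, $\ \langle z,Jz\rangle=1-1/\omega+o(1)$ and $\|Jz\|^2=\rho+o(1)$;
- the projection of $Jz$ onto the span of $U$, $u$ and the earlier $a_i$ has norm $o(1)$;
- $\dot x$ and $\dot g$ have norm $o(1)$ on every set of coordinates of a prescribed size $o(n)$.

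The vector $u$ is the normalization of $\Pi_U^\perp u'$. Since $\operatorname{dist}(e_0,T\mathcal U_k)\ge\sigma$, we have $\|u-u'\|\le C|\langle u',e_0\rangle|$. Put $\delta=|\langle u',e_0\rangle|+o(1)$, so that $a=u'+z+O(\delta)$. Also $a\perp T\mathcal U_k$ and $z\perp u'$. Differentiating (14) at $x_{k+1}$ therefore gives

$$\eta_{k+1}=t\,T^\top\big[(1-\omega^{-1})u'+z\big]+O(\delta t),\qquad\|\eta_{k+1}\|\le Ct.\tag{15}$$

We next construct an approximate stationary point of $m_{k+1}+P$. By (7), $\Pi_Ez-Jz=-\omega DJz$. It follows that $\dot g_j=-L_h\dot x_j$ on $\mathcal C_0$ and $\dot g_j=0$ on $\mathcal A_0\setminus\mathcal C_0$. Outside $\mathcal A_0$ we have $\dot x_j=0$. Thus $(\dot x_j,\dot g_j)$ is parallel to the piece that $x_0$ assigns to $j$.

Move each coordinate of $(x_{k+1},g_{k+1})$ along $\Gamma$, so that the parameter $x_j+g_j/2$ changes by $t(\dot x_j+\dot g_j/2)$. Call the result $(x',g')$. This pair is close. Outside $o(n)$ coordinates, the move stays on the piece of $x_0$ and equals $t(\dot x_j,\dot g_j)$. On the remaining coordinates it has size at most $Ct(|\dot x_j|+|\dot g_j|)$. Hence

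$$x'=x_{k+1}+t\dot x+o(t),\qquad g'=g_{k+1}+t\dot g+o(t).$$

The listed estimates also give

$$B_{k+1}\dot x=-T^\top\big[(1-\omega^{-1})(u'+z)+\omega^{-1}Jz\big]+O(\delta).$$

Together with (15), the leading terms cancel:

$$\nabla m_{k+1}(x')+g'=\eta_{k+1}+tB_{k+1}\dot x+t\dot g+o(t)=O(\delta t).$$

This cancellation is the reason for the choice (4).

Provided (12) holds at $k+1$, Step 3 shows that $x_{k+2}$ is stationary for $m_{k+1}+P$. Then (11) gives $\|x_{k+2}-x'\|\le C\delta t$, and so

$$t_{k+2}\le\|T(x_{k+2}-x_{k+1})\|\le\big(\sqrt\rho+o(1)+C|\langle u'_{k+1},e_0\rangle|\big)\,t_{k+1}.\tag{16}$$

**Step 5: conclusion.** The vectors $u_i'$ are orthonormal, so $\sum_{i\le k}|\langle u_i',e_0\rangle|\le C\sqrt k$. Step 3 gives $t_1\le CR^2$. If (12) holds at all indices below $k$, then (15) and (16) give

$$\|\eta_k\|\le CR^2\big(\sqrt\rho+o(1)\big)^ke^{C\sqrt k}.$$

For large $n$, these constants do not depend on $C_2$. Since $\rho\le1-\zeta/2$, the right side is at most $C_2R^2$ for a suitable $C_2\ge1$. This closes the induction, and (13) completes the proof. ∎

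### A.4 Proof of Theorem 3

**Part (a).** Fix $N$ and a LASSO pattern with $N+\zeta n\le s\le n$. Equation (8) holds with $D=0$. The vector $\ell$ represents the functional $Td\mapsto-\lambda\langle d,\operatorname{sign}\hat\beta\rangle$ on $E$, so $\|\ell\|\ge\lambda\sqrt{s/K}\ge c$.

We construct $\mathcal F_k$-measurable vectors $d_k\in E$ with

$$\langle d_k,\ell\rangle=\|\ell\|,\qquad d_k\perp a_1,\dots,a_k,$$

and we track $\theta_k=\Pi_{U_k}^\perp d_k$. Start with $d_0=\ell/\|\ell\|$.

At step $k$, choose a subspace $\mathcal N\subset E$ of dimension $s-k-2$ that is orthogonal to $\ell,u_k,\theta_{k-1},a_1,\dots,a_{k-1}$. A vector of $U_{k-1}$ that is orthogonal to $a_1,\dots,a_{k-1}$ is zero, because the $b_i$ are positive. Thus $\theta_{k-1}\ne0$, and $\mathcal M=\Pi_{U_{k-1}}^\perp\mathcal N$ has dimension $s-k-2$. The space $\mathcal M$ is orthogonal to $U_k$ and to $\theta_{k-1}$.

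Let $z'=\Pi_{\mathcal M}z_k$, and let $v\in\mathcal N$ be its preimage. Then $\langle a_k,v\rangle=\|z'\|^2$, so

$$d_k=d_{k-1}-\langle a_k,\theta_{k-1}\rangle\,\frac v{\|z'\|^2}$$

has the required properties. With $\xi=\langle u_k,\theta_{k-1}\rangle$,

$$\|\theta_k\|^2=\|\theta_{k-1}\|^2-\xi^2+\frac{(b_k\xi+\langle z_k,\theta_{k-1}\rangle)^2}{\|z'\|^2}.$$

Therefore

$$\|\theta_k\|\le\max\Big(1,\frac{b_k}{\|z'\|}\Big)\|\theta_{k-1}\|+\frac{|\langle z_k,\theta_{k-1}\rangle|}{\|z'\|}.$$

Put

$$\delta_k=\Big|b_k-\sqrt{\tfrac{n-k+1}n}\Big|+\Big|\|z'\|-\sqrt{\tfrac{s-k+1}n}\Big|+\frac{|\langle z_k,\theta_{k-1}\rangle|}{\|\theta_{k-1}\|}.$$

Its conditional mean is $O(n^{-1/2})$. By (G1)–(G3), the following event is overwhelming: $\|G\|\le C$, $\|z'\|\ge c$ at every step, and $\sum_{k\le N+1}\delta_k\le C\sqrt N$. On this event,

$$\|\theta_k\|\le\sqrt{\frac{n-k+1}{s-k+1}}\,(1+C\delta_k)\|\theta_{k-1}\|,\qquad\text{so}\qquad\|\theta_{N+1}\|^2\le e^{C\sqrt N}\binom nN\Big/\binom sN.$$

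For $d=d_{N+1}$ we have $Gd=G_{N+1}\theta_{N+1}$, which is orthogonal to $Ge(x_N)$. By (8),

$$\|\ell\|=\langle Gd,G(\hat e-e(x_N))\rangle\le C\|\theta_{N+1}\|\,\frac{\|X(x_N-\hat\beta)\|}{\sqrt n}.$$

Both choices of $\mathcal E(x_N)$ are at least $c\|X(x_N-\hat\beta)\|^2/n$. A union bound over $N$ and the patterns proves (a).

**Part (b), a starting point.** Run $N_0\to\infty$ steps of proximal gradient from zero. Use the smooth part $f+h$ and the step $1/L$, where $L=\|\Sigma\|(2+\sqrt{q/n})^2$. With probability tending to one, $L\ge\|X\|^2/n$ and $F(0)\le C$. Each step $x\mapsto x^+$ then decreases $F$ by at least $L\|x^+-x\|^2/2$. The iterate $x_0$ with the smallest subgradient therefore has $F(x_0)\le F(0)$ and

$$\eta_0=\nabla f(x_0)+g_0\in\partial F(x_0),\qquad\|\eta_0\|\le C/\sqrt{N_0}.\tag{17}$$

This much holds for all three penalties.

Now consider the LASSO with $\zeta n\le s\le(1-\zeta)n$. By (G4), $\|\hat\beta\|\le C$ and $\hat\beta$ is $\zeta'$-strong for a constant $\zeta'>0$. Proximal gradient does not increase the distance to $\hat\beta$. Hence

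$$\|X(x_0-\hat\beta)\|^2/n\le\langle\eta_0,x_0-\hat\beta\rangle=o(1),$$

and so $\|g_0-\hat g\|=o(1)$. Every coordinate with $x_{0,j}\ne0=\hat\beta_j$ has $|g_{0,j}|=\lambda$. By Lemma 2, there are only $o(n)$ such coordinates. Then (G4) gives $\|x_0-\hat\beta\|=o(1)$, which is (6).

**Part (b), the case $N\le\sqrt n$.** Take $N_0=\lceil\sqrt N\rceil$, and spend the remaining calls on Algorithm 1. By convexity, $F(x)-F(\hat\beta)\le\operatorname{dist}(0,\partial F(x))\|x-\hat\beta\|$. Theorem 2 thus bounds both errors by $(s/n)^{(1-o(1))N}$. This is the claim, since $\binom sN/\binom nN=(s/n)^Ne^{O(N^2/n)}$.

**Part (b), the case $N>\sqrt n$.** We first show that, with probability tending to one, every nonzero $|\hat\beta_j|$ exceeds $n^{-2}$.

Let $r$ and $r^{(j)}$ be the LASSO residuals with and without column $j$, divided by $\sqrt n$. The LASSO residual is the projection of the response onto a convex set, so $\|r-r^{(j)}\|\le C|\hat\beta_j|$. If $0<|\hat\beta_j|\le n^{-2}$, then (G5) and stationarity give

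$$\|r^{(j)}\|\ge c,\qquad\big||X_j^\top r^{(j)}|/\sqrt n-\lambda\big|\le Cn^{-2}.$$

By (2), the covariance of a row of $(X,y)$ is at least $cI$. Given $y$ and the other columns, $X_j$ is therefore Gaussian with covariance at least $cI$. The last display has probability $O(n^{-3/2})$, and a union bound over $j$ applies.

Run the method of the previous case with a budget of $\lceil n^{1/4}\rceil$ calls. Thresholding its output at $n^{-2}/2$ recovers $\mathcal A$ and the signs. What remains is a linear system with matrix

$$H=n^{-1}\Sigma_{\mathcal A}^{-1/2}X_{\mathcal A}^\top X_{\mathcal A}\Sigma_{\mathcal A}^{-1/2}.$$

Solve it by conjugate gradients from zero, using the remaining $N'=N-O(n^{1/4})$ calls.

To bound the error, we use the bidiagonal model, as in [14]. Fix any set $\mathcal A$ with $|\mathcal A|=s\in[N+\zeta n,n]$, and apply Lemma 1 to the Gaussian factor of $H$. Take $u_1$ uniform on the sphere and independent of the data, and take $u_{i+1}=z_i/\|z_i\|$. Then $U_i$ is a Krylov space, and $b_iu_i+\|z_i\|u_{i+1}=a_i\in HU_i$. Hence there is a polynomial $\pi$ of degree at most $N'$ with $\pi(0)=1$ and

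$$\|\pi(H)u_1\|^2=\prod_{i\le N'}\frac{\|z_i\|^2}{b_i^2}\le e^{C\sqrt N}\binom s{N'}\Big/\binom n{N'}.$$

The inequality is overwhelming by (G2) and (G3). It therefore holds for all such sets at once, including the selected one. With probability tending to one, $u_1$ has overlap at least $n^{-2}$ with each eigenvector of the selected $H$. Thus $\|\pi(H)\|\le n^2\|\pi(H)u_1\|$.

Conjugate gradients minimizes the $H$-norm of the error over all such polynomials. Its squared error is thus at most

$$Cn^4e^{C\sqrt N}\zeta^{-(N-N')}\binom sN\Big/\binom nN=\Big[\binom sN\Big/\binom nN\Big]^{1-o(1)}.$$

By (G4), the same bound holds in the Euclidean norm. The error is then smaller than $n^{-2}$, so the signs are correct and the objective gap is half the squared $H$-norm of the error. ∎

### A.5 Proof of Corollary 1

Take $N_0=\lceil\sqrt{\log(1/\epsilon)}\rceil$ in (17). By Theorems 1 and 2, it suffices to show that $\hat\beta$ is $\zeta'$-strong for a constant $\zeta'>0$ and that (6) holds. In case (i) this was done in Appendix A.4, without using a lower bound on $\lambda$.

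In case (ii), a global minimizer exists, because $F$ is bounded below and quadratic on each of finitely many polyhedra. Let $x$ be $x_0$ or $\hat\beta$, with its vector $g\in\partial P(x)$. Since $F(x)\le F(0)\le C$, we have $\|g\|\le C$.

A coordinate with $0<|x_j|\le\lambda/2$ has $|g_j|\ge\lambda/2$. A coordinate with $|x_j|>\lambda/2$ has $p_\lambda(x_j)\ge\lambda^2/4$. So $x$ has at most $C/\lambda^2\le Cn/C_0^2$ nonzero entries, where $C$ depends only on $K$.

By (G4), there is $c_0=c_0(K)$ such that

$$\|Xd\|^2/n\ge\Big(L_h+\frac1{2K}\Big)\|d\|^2$$

whenever $d$ has at most $c_0n$ nonzero entries. For large $C_0$ this gives (5), and it gives $\|x_0-\hat\beta\|\le2K\|\eta_0\|$.

Finally, $\mu_i\le L_h/\lambda_{\min}(\Sigma)\le1-K^{-2}$. As $C_0$ grows, $s/n$ becomes small, so $\omega$ approaches one and $\rho$ approaches zero. Together with $s\ge\zeta n$, this shows that $\hat\beta$ is strong. ∎

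**The lower bound on $s$.** Suppose that $q\ge n/K'$ and $\lambda\le K'/\sqrt n$, and let constants depend on $K$ and $K'$. Fix a set $\mathcal A$ with $|\mathcal A|\le\zeta n$, where $\zeta$ is small, and condition on $(y,X_{\mathcal A})$.

For a unit vector $v$ in the span of $y$ and the columns of $X_{\mathcal A}$, the vector $X_{\mathcal A^c}^\top v/\sqrt n$ is Gaussian with covariance at least $cI/n$. Split off an independent $N(0,cI/n)$ summand. This shows that, for any fixed $C$, its distance from the cube $[-C/\sqrt n,C/\sqrt n]^{\mathcal A^c}$ exceeds a positive constant, except with probability $e^{-c'n}$.

For small $\zeta$, a net over $v$ and a union bound over $\mathcal A$ make this true for all such $v$ and $\mathcal A$. By (G5), the normalized residual of a stationary point with support $\mathcal A$ would give a point of such a cube. Hence, with probability tending to one, every stationary point has $s>\zeta n$.

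## References

1. R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.
2. J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 2001.
3. C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.
4. S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. *Math. Program.*, 2016.
5. K. Yang, M. Asgharian and S. Bhatnagar. Accelerated gradient methods for sparse statistical learning with nonconvex penalties. arXiv:2009.10629.
6. A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.
7. P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.*, 2015.
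8. Q. Lin and L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.*, 2015.
9. J. Liang, J. Fadili and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.*, 2017.
10. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
11. F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.
12. C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. *Found. Comput. Math.*, 2023.
13. P. Deift and T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. *Quart. Appl. Math.*, 2021.
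14. E. Paquette and T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.*, 2023.
15. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
16. D. L. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.*, 2009.
17. M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 2012.
18. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
19. M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
20. A. Sakata and Y. Xu. Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis. *J. Stat. Mech.*, 2018.
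21. M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
22. W. Gao and D. Goldfarb. Block BFGS methods. *SIAM J. Optim.*, 2018.
23. J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. *SIAM J. Optim.*, 2014.
24. R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 2013.
25. M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.
26. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
27. M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.
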